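# Writing on Randomly Coded Dirty Paper: A Container Theorem and Two Converses for Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-alphabet memoryless channels whose state comes from randomly drawn codebooks of primary users and is known non-causally at the transmitter. The transmitter and the receiver may design their code after seeing these codebooks. We prove two capacity theorems. First, suppose the state is one random codeword that an eavesdropper also knows. For every wiretap channel, the weak secrecy capacity is then the larger of a single-letter superposition rate and the secrecy capacity with an i.i.d. state. We do not single-letterize the latter. Second, without an eavesdropper, we find the single-letter capacity, with a strong converse, for any fixed number of independent or superposed random codebooks. It is optimal to decode some layers and precode against the others. Both converses rest on a structure theorem for memoryless channels. For each finite output alphabet and each $\epsilon>0$, one list of $\exp(\mathrm{poly}(n))$ distributions describes the output of every length-$n$ code to within $\epsilon n$ nats, once we reveal side information that adds at most $\epsilon n$ nats to what the output says about the input.

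## I. Introduction

Information-theoretic secrecy over noisy channels began with the wiretap channel [1], [2]. A parallel line of work concerns states known in advance to the transmitter. For i.i.d. states, Gel'fand-Pinsker Coding (GPC) achieves capacity [3], and on the Gaussian dirty paper channel it removes the state at no cost [4]. The State-Dependent Wiretap Channel (SD-WC) combines the two problems, and achievable rates for it are given in [5], [6].

In a cognitive radio the state is the codeword of a primary user, so it has a rate $R_S$. Marić, Goldsmith, Kramer and Shamai [7, Lemma 1] observed that this allows a second strategy, Superposition Coding (SPC), in which the receiver decodes the state. Marić, Liu and Goldsmith [8] posed the capacity problem for random interfering codebooks, both i.i.d. and superposed, and gave two upper bounds. Exact results are known in two neighbouring models. In [9] the primary codebook is designed to help the cognitive user. In [10] there is no cognition and all users are restricted to random codes.

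Bafghi, Seyfe, Mirmohseni and Aref [11] brought the state rate into the SD-WC. Their eavesdropper is the primary receiver and therefore knows the state, and they use GPC or SPC according to $R_S$. Their converse gives the state to the legitimate receiver, so it does not depend on $R_S$. This leaves a basic question. Can a code fitted to the primary codebooks gain anything from the codewords that its receiver does not decode?

We show that it cannot, for random codebooks and finite-alphabet memoryless channels, in two settings.

- **One codebook, arbitrary eavesdropper channel.** The weak secrecy capacity is the maximum of the i.i.d.-state secrecy capacity and an explicit SPC rate (Theorem 2). No ordering between the two receivers is assumed.
- **Any fixed number of codebooks, no eavesdropper.** The capacity has a single-letter formula and a strong converse (Theorem 3). This includes superposed interference of the kind posed in [8].

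The main work is a container theorem (Theorem 1), which involves neither states nor secrecy. It replaces the doubly exponential collection of possible decoding sets by a fixed family of objects with polynomial-length descriptions.

Section II gives the model, and Section III the container theorem. Section IV treats the SD-WC. Section V treats several codebooks and a binary example. Section VI discusses the scope of the results, and the appendices contain the longer proofs.

## II. Channel Model, Definitions and Preliminaries

All channel alphabets are finite and logarithms are natural. Bold letters denote sequences of length $n$. We write $d_H$ for Hamming distance, $h$ for binary entropy, $[a]^+=\max\{a,0\}$, and $\gamma_\tau$ for the law $\mathcal N(0,\tau I_n)$.

The channel $p(y,z|x,s)$ is memoryless. Fix a distribution $P_S$ and a rate $R_S>0$. The *state codebook* consists of $N=\lceil e^{nR_S}\rceil$ sequences $\mathbf s(m)$ drawn independently from $P_S^n$, and everyone knows it. The state is $\mathbf s(M)$ with $M$ uniform. The transmitter and the eavesdropper know $M$, and the legitimate receiver does not.

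For a given state codebook, an $(n,R,\epsilon)$ code has a message $W$, uniform on $\lceil e^{nR}\rceil$ values and independent of $M$. It has a stochastic encoder $P(\mathbf x|w,m)$ and a decoder $\hat W(\mathbf Y)$ satisfying

$$\Pr\{\hat W\ne W\}\le\epsilon,\qquad I(W;\mathbf Z,M)\le\epsilon n .$$

The code may depend on the state codebook in any way. A rate $R$ is achievable if, for every $\epsilon>0$, such a code exists with probability tending to one. The secrecy capacity $C(R_S)$ is the supremum of achievable rates. We write $C_{\rm iid}$ for the corresponding capacity when $\mathbf S\sim P_S^n$ and $\mathbf S$ takes the place of $M$.

We use the covering, packing and support lemmas and the Csiszár sum identity as in [13]. We also use the Gibbs formula

$$\log\sum_a e^{g(a)}=\max_{P_A}\{H(A)+\mathbb E g(A)\}$$

and the following facts.

**(F1)** [14] If $\mu$ is a product law on $\mathcal Y^n$, any law $\nu$ can be coupled to it with $\mathbb E d_H\le\sqrt{nD(\nu\|\mu)/2}$.

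**(F2)** (Fano) If $\mathbb E d_H(\mathbf Y,\mathbf Y')\le\beta n$ with $\beta\le1/2$, then $H(\mathbf Y|\mathbf Y')\le n\,\zeta(\beta)$, where $\zeta(\beta)=h(\beta)+\beta\log|\mathcal Y|$.

**(F3)** [15] Any finite-valued pair $(B,V)$ can be realized with $V$ a function of $(B,\Omega)$, where $\Omega$ is finite-valued, independent of $B$, and
$$H(V|\Omega)\le I(V;B)+\log(I(V;B)+1)+O(1).$$

**(F4)** [16, Theorem 2.2] Given $k$ actions and $T$ rounds with gains in $[0,b]$, the exponential weights rule chooses each round's mixed action from the earlier gains. Its average gain is at least that of the best fixed action minus $b\sqrt{(\log k)/(2T)}$.

**(F5)** Let $\mu$ be a product law on $[-L,L]^n$, and put $\mu'=\mu*\gamma_1$ and $C_L=6(4L^2+1)e^{4L^2}$. For every $\nu$ and $\tau>0$,
$$D(\nu*\gamma_\tau\|\mu'*\gamma_\tau)\le \frac{D(\nu\|\mu')}{1+\tau/C_L}.$$
Indeed, $\mu'$ has log-Sobolev constant at most $C_L$ by [17, Corollary 1] and tensorization, so the upper bound of [18, Theorem 1.6] applies.

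**(F6)** [19, Theorem 1] Let $\pi\propto e^{-f}$ on $\mathbb R^n$, where $f$ is $\kappa_-$-strongly convex with $\kappa_+$-Lipschitz gradient. Let $\eta\le1/\kappa_+$, and let $\nu_j$ be the law after $j$ steps of
$$\mathbf t\mapsto\mathbf t-\eta\nabla f(\mathbf t)+\sqrt{2\eta}\,\boldsymbol\xi,$$
with independent $\boldsymbol\xi\sim\gamma_1$. Then, in Wasserstein distance,
$$W_2(\nu_j,\pi)\le(1-\eta\kappa_-)^jW_2(\nu_0,\pi)+1.65\,\frac{\kappa_+}{\kappa_-}\sqrt{\eta n}.$$

## III. Overview of Converse Strategy

A random codebook behaves like an i.i.d. source under any test fixed in advance. A decoding set, however, is chosen after the codebook is drawn, and there are $2^{|\mathcal Y|^n}$ candidates. A direct union bound fails. The following theorem supplies a family small enough for a union bound.

**Theorem 1 (Containers).** *Let $\mathcal Y$ be finite and $\epsilon>0$. There is an integer $c\ge1$ such that, for all large $n$, some family $\mathcal Q_n$ of strictly positive distributions on $\mathcal Y^n$ satisfies $\log|\mathcal Q_n|\le n^c$ and has the following property.*

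*Let $A$ be finite-valued, and let $Y_1,\dots,Y_n$ be conditionally independent given $A$. Then there is a $\mathcal Q_n$-valued random variable $\mathsf V$ with $\mathsf V\to A\to\mathbf Y$ and*

$$I(\mathsf V;A|\mathbf Y)+\mathbb E\,D(P_{\mathbf Y|\mathsf V}\|\mathsf V)\le\epsilon n. \tag{1}$$

*Equivalently,*

$$I(\mathsf V;A)-\mathbb E\log\mathsf V(\mathbf Y)\le H(\mathbf Y)+\epsilon n. \tag{2}$$

We call the members of $\mathcal Q_n$ *containers*. The first term of (1) says that the container reveals little about the input beyond what the output reveals. The second says that it describes the output well. The family depends neither on the code nor on the channel.

*Outline of the Proof.* We add Gaussian noise to the output and smooth its log-density at a scale $\lambda$. A pigeonhole argument finds a scale at which smoothing costs much less than $\lambda n$ in divergence. We then run a Markov chain, stationary for the smoothed law, with steps of variance $\lambda/2$.

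After a bounded number of steps, the law of the chain given its starting point has two properties. It is nearly closed under the channel noise. It is also close to a Lipschitz image of a Gaussian vector, and hence to a polynomial image of bounded degree. Such polynomials have polynomial-length descriptions. The details are in Appendix A. ∎

**Remark 1.** The name is borrowed from hypergraph containers [20], [21]. The closest results we know are the decompositions of Eldan [22] and Austin [23]. They produce nearly product or concentrated pieces, at a cost governed by gradient complexity or total correlation. Theorem 1 assumes no bound on either quantity. The Markov chain is the proximal sampler [24], and Moreau smoothing was used for sampling in [25]. Obtaining approximate stationarity by averaging the decay of a divergence is a known device; see [26], [27].

## IV. Results on the Capacity of the SD-WC

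### A. Gel'fand-Pinsker Coding (GPC)

**Lemma 1.** *(a) $C(R_S)\ge C_{\rm iid}$.*

*(b) Let $F$ be finite-valued, with $F\to(\mathbf X,\mathbf S)\to(\mathbf Y,\mathbf Z)$ and $D(P_{\mathbf S}\|P_S^n)\le\log n$. Uniformly over such laws,*
$$I(F;\mathbf Y)-I(F;\mathbf Z,\mathbf S)\le nC_{\rm iid}+o(n).$$

*Proof.* (a) Use a code for the i.i.d. state. Its error probability and leakage are averages over the state sequence, so their expectations over the state codebook equal their i.i.d. values. Apply Markov's inequality.

(b) If $\mathbf S\sim P_S^n$, the left side is an achievable rate for the $n$-fold channel. This is [6, Theorem 1] with a constant inner auxiliary and eavesdropper output $(\mathbf Z,\mathbf S)$.

In general, use (F1) to draw an i.i.d. sequence $\mathbf S'$ from $\mathbf S$ at expected distance at most $\sqrt{n\log n}$. Keep $(F,\mathbf X)$, and redraw the outputs from the channel at the positions where the state changed. By (F2), both mutual informations change by $o(n)$. ∎

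### B. Superposition Coding (SPC)

Define

$$C_{\rm dec}(R_S)=\max_{P_{UVX|S}}\Big\{I(V;Y|U,S)-I(V;Z|U,S)-\big[R_S-I(U,S;Y)\big]^+\Big\}. \tag{3}$$

The support lemma bounds the alphabets of $U$ and $V$. Hence the maximum is attained and is upper semicontinuous in $(P_S,R_S)$.

**Lemma 2.** $C(R_S)\ge C_{\rm dec}(R_S)$.

*Proof.* The scheme is of the type used in [11], [12]. For each $m$, draw $\mathbf u(m)$ from $\mathbf s(m)$ through $P_{U|S}$. For each $(m,w)$, draw $e^{nR'}$ words $\mathbf v(m,w,l)$ through $P_{V|US}$. The encoder picks $l$ uniformly and generates its input through $P_{X|UVS}$.

Joint typicality decoding of $(m,w,l)$ succeeds if
$$R+R'<I(V;Y|U,S),\qquad R+R'+R_S<I(U,V,S;Y).$$

Let $R'>I(V;Z|U,S)$. By conditional soft covering [28], the law of $\mathbf Z$ given $(m,w)$ is within expected total variation $o(1)$ of $P_{Z|US}^n(\cdot|\mathbf u(m),\mathbf s(m))$. The expected leakage is therefore $o(n)$. Eliminate $R'$ and apply Markov's inequality. ∎

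### C. Capacity of the SD-WC

**Theorem 2 (Secrecy capacity).** *For every finite-alphabet memoryless channel, every $P_S$ and every $R_S>0$, the model of Section II satisfies*

$$C(R_S)=\max\{C_{\rm iid},\,C_{\rm dec}(R_S)\}.$$

*For each larger rate $R$ there is an $\epsilon>0$ such that, with probability tending to one, no $(n,R,\epsilon)$ code exists.*

*Outline of the Proof.* Lemmas 1 and 2 give achievability. For the converse, we apply Theorem 1 at both receivers and split the code into two parts. In one part, choosing the legitimate receiver's container takes nearly as much information as naming the state. This part is bounded by $C_{\rm dec}$. The other part is described by lists of containers much shorter than the state codebook. We transfer it to the i.i.d. state by a boosting argument, in the spirit of the dense model theorem [29]. The details are in Appendix B. ∎

Let $C_{\rm inf}$ be (3) without its last term. This is the informed-receiver value that appears in [11, Theorem 3].

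**Corollary 1.** *We have $C(R_S)=C_{\rm inf}$ if and only if either $C_{\rm iid}=C_{\rm inf}$ or some distribution attaining $C_{\rm inf}$ has $I(U,S;Y)\ge R_S$. Moreover, $C(R_S)=C_{\rm iid}$ whenever*
$$R_S\ge\max_{P_{X|S}}I(X,S;Y)-C_{\rm iid}.$$

*Proof.* We have $C_{\rm iid}\le C_{\rm inf}$ by [11, Appendix C], so the first claim follows from (3). The second follows from $C_{\rm dec}(R_S)\le\max I(X,S;Y)-R_S$. ∎

**Remark 2.** In [11, Theorem 3], the value $C_{\rm inf}$ is stated to be the capacity for large $R_S$ as well. In the present model this requires $C_{\rm iid}=C_{\rm inf}$. For constant $Z$, that equality fails whenever the Gel'fand-Pinsker capacity is below $\max I(X;Y|S)$.

## V. Layered States: Several Primary Codebooks

We now remove the eavesdropper and let $S=(S_1,\dots,S_K)$ for a fixed $K$. Each layer $k$ has a set $\mathcal I_k\subseteq\{1,\dots,k\}$, consisting of $k$ and the layers on which it is superposed. We require $\mathcal I_j\subseteq\mathcal I_k$ for $j\in\mathcal I_k$, and

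$$P_S(s)=\prod_k P_k(s_k|s_{\mathcal I_k\setminus\{k\}}).$$

The primary messages $M_k$ are independent and uniform on $N_k=\lceil e^{nR_k}\rceil$ values. For each $m_{\mathcal I_k}$, a fresh codeword $\mathbf s_k(m_{\mathcal I_k})$ is drawn through $P_k^n$ from the codewords on which it is superposed. The choice $\mathcal I_k=\{k\}$ gives $K$ independent primary users. The choice $\mathcal I_k=\{1,\dots,k\}$ gives one superposition code.

The transmitter knows $M=(M_1,\dots,M_K)$, and the code may again depend on all the codebooks. We allow a constraint $\sum_i\chi(x_i)\le n\Gamma$, where $\Gamma>0$ and the cost $\chi\ge0$ vanishes on some letter.

A set $\mathcal D$ of layers is *closed* if $\mathcal I_k\subseteq\mathcal D$ for every $k\in\mathcal D$. We write $R_{\mathcal D}=\sum_{k\in\mathcal D}R_k$ and $N_{\mathcal D}=\prod_{k\in\mathcal D}N_k$.

**Theorem 3.** *For every finite-alphabet memoryless channel $p(y|x,s)$, the capacity of this model is*

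$$C=\max_{\mathcal D}\ \max_{P_{UX|S}}\ \min_{\mathcal B\subseteq\mathcal D}\Big\{I(U,S_{\mathcal D};Y|S_{\mathcal B})-I(U;S|S_{\mathcal D})-R_{\mathcal D\setminus\mathcal B}\Big\}. \tag{4}$$

*Here $\mathcal D$ and $\mathcal B$ are closed and possibly empty, $\mathbb E\chi(X)\le\Gamma$, and $|\mathcal U|\le|\mathcal X||\mathcal S|$. If $R>C$, then with probability tending to one every code of rate $R$ decodes correctly with probability less than $2/n$.*

*Proof.* Fix $\mathcal D$ and $P_{UX|S}$. By continuity we may assume $\mathbb E\chi(X)<\Gamma$. For each $(w,m_{\mathcal D})$, draw $e^{nR'}$ words $\mathbf u$ from $\mathbf s_{\mathcal D}(m_{\mathcal D})$ through $P_{U|S_{\mathcal D}}$.

If $R'>I(U;S|S_{\mathcal D})$, the encoder finds one of these words jointly typical with the whole state, and generates its input through $P_{X|US}$. If it finds none, or the cost is exceeded, it sends a zero-cost word. The decoder searches for a jointly typical triple $(\mathbf u,\mathbf s_{\mathcal D},\mathbf y)$.

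Consider a candidate with a wrong message and indices $m'_{\mathcal D}$. The set $\mathcal B=\{k\in\mathcal D:m'_{\mathcal I_k}=m_{\mathcal I_k}\}$ is closed. Given $\mathbf s_{\mathcal B}$, the other words of the candidate are independent of $\mathbf Y$. The packing lemma excludes all such candidates if
$$R+R'+R_{\mathcal D\setminus\mathcal B}<I(U,S_{\mathcal D};Y|S_{\mathcal B}).$$
Markov's inequality completes the proof of achievability. The converse is in Appendix C. ∎

**Remark 3.** For $K=1$, (4) is the rate of [7, Lemma 1]. For $K\ge2$, the output may determine each primary message from the other while determining neither alone. Theorem 3 shows that this gives no further gain.

### An Example (Binary Dirty Paper with $K$ Interferers)

Let
$$Y=X\oplus S_1\oplus\cdots\oplus S_K\oplus\Theta,$$
where $\Theta$ is Bernoulli$(p)$ with $p\le1/2$. The codebooks are independent and uniform, and the input has weight at most $n\Gamma$ with $\Gamma\le1/2$. Let $g$ be the upper concave envelope of $[h(\Gamma)-h(p)]^+$ on $[0,1/2]$, which is the binary dirty paper capacity [30]. With $\Gamma*p=\Gamma(1-p)+(1-\Gamma)p$,

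$$C=\max\Big\{g(\Gamma),\ \min\Big\{h(\Gamma*p),\ \log2-\sum_kR_k\Big\}-h(p)\Big\}.$$

Indeed, if $\mathcal D$ omits a layer, the modulo-two sum of the states is uniform and independent of $S_{\mathcal D}$. The term $\mathcal B=\mathcal D$ of (4) is then at most $g(\Gamma)$, and $\mathcal D=\emptyset$ attains this value. If $\mathcal D$ contains every layer, the terms $\mathcal B=\mathcal D$ and $\mathcal B=\emptyset$ give the inner minimum as an upper bound. It is attained by a Bernoulli$(\Gamma)$ variable $U=X$ independent of $S$.

## VI. Discussions and Conclusions

In both models, a primary codeword that the receiver does not decode is as harmful as i.i.d. dirt, however the code is fitted to the codebooks. For one codebook and an eavesdropper who knows the state, Theorem 2 determines the whole dependence of the secrecy capacity on $R_S$ in terms of the single number $C_{\rm iid}$. Without an eavesdropper, Theorem 3 gives a single-letter formula for layered random interference.

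We give no single-letter formula for $C_{\rm iid}$, and we do not treat secrecy with several codebooks. The converses use the independence of the primary codewords, so they do not cover linear or lattice codebooks. The exponent $c$ in Theorem 1 grows very quickly as $\epsilon\to0$, so the method gives no useful finite-length bounds.

## Appendix A: Proof of Theorem 1

We may assume $|\mathcal Y|\ge2$. Choose $\beta\le1/4$ with $\beta+3\zeta(2\beta)\le\epsilon$. Identify $\mathcal Y$ with $\{\Delta,2\Delta,\dots,L\}$, where $\Delta=10/\sqrt\beta$ and $L=|\mathcal Y|\Delta$. Put

$$\delta=\frac{\beta^2}{4(C_L+1)},\qquad J=\lceil L^2/\delta\rceil .$$

A *constant* depends only on $|\mathcal Y|$ and $\epsilon$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. Let $\mu_a$ be the product law of $\mathbf Y$ given $A=a$. In Steps 1 to 5, $P$ is an arbitrary law of $A$ and $Q=\sum_aP(a)\mu_a$.

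**Step 1: Smoothing.** Let $\mathbf T=\mathbf Y+\mathbf G$ with independent $\mathbf G\sim\gamma_1$. We call this joint law of $(A,\mathbf Y,\mathbf T)$ the *original law*. The law of $\mathbf T$ is $e^\psi\gamma_1$, where
$$\psi(\mathbf t)=\log\mathbb E\,e^{\langle\mathbf t,\mathbf Y\rangle-|\mathbf Y|^2/2}$$
is convex and $L\sqrt n$-Lipschitz. For $u>0$, its Moreau envelope
$$\psi_u(\mathbf t)=\min_{\mathbf z}\{\psi(\mathbf t+\mathbf z)+|\mathbf z|^2/(2u)\}$$
is convex, has a $1/u$-Lipschitz gradient, and satisfies $\psi-uL^2n/2\le\psi_u\le\psi$. Using half of the minimizer for $\psi_{2u}$ in the definition of $\psi_u$ gives
$$2\psi_u\le\psi+\psi_{2u}.$$

Put $\ell(u)=\log\int e^{\psi_u}d\gamma_1$, which lies in $[-uL^2n/2,0]$, and let $\rho_u=e^{\psi_u-\ell(u)}\gamma_1$. By the last display and Jensen's inequality,

$$\begin{aligned}D(\rho_u\|e^\psi\gamma_1)&=\mathbb E_{\rho_u}[\psi_u-\psi]-\ell(u)\\&\le\mathbb E_{\rho_u}[\psi_{2u}-\psi_u]-\ell(u)\le\ell(2u)-2\ell(u).\end{aligned}$$

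The sum of $[\ell(2u)-2\ell(u)]/(2u)$ over $u=2^{-1},\dots,2^{-J}$ telescopes to at most $L^2n/2$. Hence one of these scales, say $\lambda$, satisfies

$$D(\rho_\lambda\|e^\psi\gamma_1)\le\delta\lambda n. \tag{5}$$

**Step 2: A nearly stationary piece.** Let $\tau=\lambda/2$. Form the Markov chain
$$\tilde{\mathbf T}_0\to\mathbf T_1\to\tilde{\mathbf T}_1\to\mathbf T_2\to\cdots$$
in which each of $(\mathbf T_j,\tilde{\mathbf T}_j)$ and $(\mathbf T_{j+1},\tilde{\mathbf T}_j)$ is distributed as a sample of $\rho_\lambda$ together with its observation in independent noise $\gamma_\tau$. Put $U=\tilde{\mathbf T}_0$.

For an index $k$ chosen below, write $\mathbf T=\mathbf T_k$ and $\tilde{\mathbf T}=\tilde{\mathbf T}_k$. Draw $(A,\mathbf Y)$ from its original conditional law given $\mathbf T$, independently of everything else. Through Step 5, random variables follow this new law.

We have $U\to\mathbf T\to\mathbf Y\to A$. By (5), the law of $(A,\mathbf Y,\mathbf T)$ is at divergence at most $\delta\lambda n$ from the original law, whatever $k$ is. The Donsker-Varadhan inequality gives
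$$\tfrac14\|\mathbf T-\mathbf Y\|^2\le\delta\lambda n+\log\mathbb E e^{|\mathbf G|^2/4}=\delta\lambda n+\tfrac n2\log2 .$$
Therefore

$$\|\mathbf T-\mathbf Y\|\le2\sqrt n,\qquad\|\mathbf T\|\le(L+2)\sqrt n. \tag{6}$$

The Gaussian capacity bound now gives $I(U;\mathbf T_1)\le(L+2)^2n/\lambda$. By data processing,
$$I(U;\mathbf T_j|\tilde{\mathbf T}_j)\le I(U;\mathbf T_j)-I(U;\mathbf T_{j+1}).$$
So we can choose $k\le k_0=\lceil(L+2)^2/(\delta\lambda^2)\rceil$ with

$$I(U;\mathbf T|\tilde{\mathbf T})\le\delta\lambda n. \tag{7}$$

**Step 3: The piece is closed under the channel noise.** Define
$$d=\mathbb E D(P_{\mathbf T|A,U}\|\mu_A*\gamma_1),\qquad\tilde d=\mathbb E D(P_{\tilde{\mathbf T}|A,U}\|\mu_A*\gamma_{1+\tau}).$$
By (5), $d\le I(U;\mathbf T|A)+\delta\lambda n<\infty$. Also $\tilde d\ge I(U;\tilde{\mathbf T}|A)$. Since $U\to\mathbf T\to(A,\tilde{\mathbf T})$,
$$I(U;\mathbf T|A)-I(U;\tilde{\mathbf T}|A)=I(U;\mathbf T|A,\tilde{\mathbf T})\le I(U;\mathbf T|\tilde{\mathbf T}).$$
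Thus (7) gives $d-\tilde d\le2\delta\lambda n$. On the other hand, (F5) gives $d-\tilde d\ge d\tau/(C_L+\tau)$. The scale $\lambda$ cancels, leaving
$$d\le4\delta(C_L+1)n=\beta^2n.$$

Given $A=a$, the kernel that generates $\mathbf Y$ from $\mathbf T$ maps $\mu_a*\gamma_1$ to $\mu_a$. Hence $\mathbb E D(P_{\mathbf Y|A,U}\|\mu_A)\le\beta^2n$. By (F1) and Jensen's inequality, there is a sequence $\hat{\mathbf Y}$ with

$$\hat{\mathbf Y}\sim\mu_A\ \text{ given }(A,U),\qquad\mathbb E d_H(\hat{\mathbf Y},\mathbf Y)\le\beta n. \tag{8}$$

**Step 4: The piece has a short description.** Given $\tilde{\mathbf T}_{j-1}=\mathbf r$, the density of $\mathbf T_j$ is proportional to $e^{-f_{\mathbf r}}$, where
$$f_{\mathbf r}(\mathbf t)=|\mathbf t|^2/2+|\mathbf t-\mathbf r|^2/(2\tau)-\psi_\lambda(\mathbf t).$$
This function satisfies the hypotheses of (F6) with $\kappa_-=1+1/\lambda$ and $\kappa_+=1+2/\lambda$.

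Let $\Phi(\mathbf r,\xi)$ be the result of the iteration in (F6) started at $\mathbf r$, where $\xi$ collects its Gaussian inputs. The initial $W_2$ error has root mean square $\sqrt{\tau n}$ over $\mathbf r$. A sufficiently small constant step size and a constant number of iterations therefore reduce the root mean square error to $2^{-k_0}\sqrt n$.

Each iteration is $(1-\eta\kappa_-)$-Lipschitz in $\mathbf t$ and $(\eta/\tau)$-Lipschitz in $\mathbf r$. Since $1/(\tau\kappa_-)\le2$, induction shows that $\Phi$ is $2$-Lipschitz in $\mathbf r$. Its Lipschitz constant in $\xi$ is bounded by a constant.

Generate the chain of Step 2 as follows. Given the past, draw $(\xi_j,\mathbf T_j)$ so that $\xi_j$ is standard Gaussian and $\Phi(\tilde{\mathbf T}_{j-1},\xi_j)$ is optimally coupled to $\mathbf T_j$. Then put $\tilde{\mathbf T}_j=\mathbf T_j+\sqrt\tau\,\mathbf G_j$ with a fresh $\mathbf G_j\sim\gamma_1$. Define a second chain by
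$$\tilde{\mathbf T}'_0=U,\qquad\mathbf T'_j=\Phi(\tilde{\mathbf T}'_{j-1},\xi_j),\qquad\tilde{\mathbf T}'_j=\mathbf T'_j+\sqrt\tau\,\mathbf G_j .$$
The errors $e_j=\|\mathbf T_j-\mathbf T'_j\|$ satisfy $e_j\le2e_{j-1}+2^{-k_0}\sqrt n$ with $e_0=0$. Hence $e_k\le\sqrt n$.

Project $\mathbf T_k'$ onto $[0,L]^n$ and use (6). This gives
$$\|\mathbf Y-F_U(\Xi)\|\le3\sqrt n .$$
Here $\Xi$ is a standard Gaussian vector of dimension $c_1n$, independent of $U$, and each $F_u$ is a $\Lambda$-Lipschitz map into $[0,L]^n$. The numbers $c_1$ and $\Lambda$ can be taken to be constants because $\lambda\ge2^{-J}$.

Let $F_u^{(j)}$ be the degree-$j$ part of the Hermite expansion of $F_u$. The Jacobian of $F_u$ has rank at most $n$, so
$$\sum_j j\,\|F_u^{(j)}\|^2=\mathbb E|\nabla F_u|_{\rm HS}^2\le\Lambda^2n .$$
Truncation at degree $r=\lceil\Lambda^2\rceil$ thus changes $F_u$ by at most $\sqrt n$.

The truncation lies in the ball of radius $L\sqrt n$ of a fixed Hilbert space of dimension at most $n(c_1n+1)^r$. Fix a $\sqrt n$-net of this ball with at most $(1+2L)^{n(c_1n+1)^r}$ elements. Replacing the truncation by a nearest net element gives a polynomial in $\Xi$, depending on $U$, within $5\sqrt n$ of $\mathbf Y$ in the norm $\|\cdot\|$.

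Round its coordinates to $\mathcal Y$ and call the result $\check{\mathbf Y}$. Each wrong coordinate contributes at least $\Delta^2/4$ to the squared error, so

$$\mathbb E d_H(\check{\mathbf Y},\mathbf Y)\le100n/\Delta^2=\beta n. \tag{9}$$

The law $\nu_U$ of $\check{\mathbf Y}$ given $U$ belongs to a family indexed by the net. This family does not depend on $P$ or on the $\mu_a$.

Let $\mathcal Q_n$ consist of these laws passed through the memoryless symmetric channel with error probability $2\beta$. Its members are strictly positive, and $\log|\mathcal Q_n|\le n^c$ for a constant $c$ and all large $n$. Let $q_U\in\mathcal Q_n$ be the image of $\nu_U$.

**Step 5: One good container.** Bound $q_U(\hat{\mathbf Y})$ below by $\nu_U(\check{\mathbf Y})$ times the probability that the symmetric channel turns $\check{\mathbf Y}$ into $\hat{\mathbf Y}$. Then (8), (9) and (F2) give
$$-\mathbb E\log q_U(\hat{\mathbf Y})\le H(\check{\mathbf Y}|U)+n\zeta(2\beta)\le H(\mathbf Y|U)+2n\zeta(2\beta).$$
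Since $U\to\mathbf Y\to A$, (5) gives
$$\mathbb E D(P_{A|U}\|P)\le I(U;\mathbf Y)+\beta n.$$
Finally,
$$-\mathbb E\log Q(\hat{\mathbf Y})\ge H(\hat{\mathbf Y})\ge H(\mathbf Y)-n\zeta(2\beta).$$
Together these yield
$$\mathbb E\log\frac{q_U(\hat{\mathbf Y})}{Q(\hat{\mathbf Y})}-\mathbb E D(P_{A|U}\|P)\ge-\epsilon n .$$

Write $\langle q\rangle_a=\exp(\mathbb E_{\mu_a}\log q)$. Fix a value of $U$ at which the last inequality holds conditionally, and apply the Gibbs formula. We conclude that for every $P$ some $q\in\mathcal Q_n$ satisfies

$$\sum_{a:P(a)>0}P(a)\frac{\langle q\rangle_a}{\langle Q\rangle_a}\ge e^{-\epsilon n}. \tag{10}$$

**Step 6: From one container to a decomposition.** Take weights $w_a\ge0$, not all zero. Let $Q^*$ maximize $\Sigma(q)=\sum_aw_a\langle q\rangle_a$ over all laws $q$ on $\mathcal Y^n$. Put $P(a)=w_a\langle Q^*\rangle_a/\Sigma(Q^*)$, and let $Q$ be the output law of $P$.

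Jensen's inequality gives $\log[\Sigma(Q)/\Sigma(Q^*)]\ge D(Q\|Q^*)$, so $Q=Q^*$. By (10),

$$\max_{q\in\mathcal Q_n}\Sigma(q)\ge e^{-\epsilon n}\Sigma(Q^*). \tag{11}$$

Now return to the pair $(A,\mathbf Y)$ of the theorem, discarding values of $A$ of probability zero. Apply (11) with $w_a=\sigma(a)/\langle P_{\mathbf Y}\rangle_a$ for an arbitrary law $\sigma$. In this case $\Sigma(Q^*)\ge\Sigma(P_{\mathbf Y})=1$. The minimax theorem for finite games then gives a law $\pi$ on $\mathcal Q_n$ such that
$$z_a:=\sum_q\pi(q)\langle q\rangle_a\ge e^{-\epsilon n}\langle P_{\mathbf Y}\rangle_a\quad\text{for every }a .$$

Given $A=a$, let $\mathsf V=q$ with probability $\pi(q)\langle q\rangle_a/z_a$. Then
$$I(\mathsf V;A)\le\mathbb E\log\frac{\langle\mathsf V\rangle_A}{z_A}\le\mathbb E\log\mathsf V(\mathbf Y)+H(\mathbf Y)+\epsilon n,$$
which is (2). It is equivalent to (1) because $I(\mathsf V;A|\mathbf Y)=I(\mathsf V;A)-I(\mathsf V;\mathbf Y)$. ∎

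## Appendix B: The Converse Proof of Theorem 2

Fix $\epsilon>0$. Let $\mathcal Q^Y$ and $\mathcal Q^Z$ be the families of Theorem 1 for the two output alphabets, with a common exponent $c$. Put
$$C^*=\max\{C_{\rm iid},C_{\rm dec}(R_S)\},\qquad N_0=\lceil N/n^{2c+2}\rceil,\qquad T=n^{c+1}.$$
All $o(n)$ terms below are uniform over codes.

**Step 1: Introducing the containers.** Consider an $(n,R,\epsilon)$ code. Apply Theorem 1 twice.

- Given $W=w$, take $A=(M,\mathbf X)$ and output $\mathbf Y$. This produces $\mathsf V\in\mathcal Q^Y$.
- Given $M=m$, take $A=\mathbf X$ and output $\mathbf Z$. This produces $\mathsf U\in\mathcal Q^Z$.

Given $(W,M,\mathbf X)$, the two containers are drawn independently of each other and of the channel noise. Put $B=(M,\mathsf U)$. By (2),
$$I(W;\mathbf Y)\le H(\mathbf Y)+\mathbb E\log\mathsf V(\mathbf Y)-I(\mathsf V;M,\mathbf X|W)+\epsilon n .$$
By the chain rule and data processing,
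$$\begin{aligned}I(\mathsf V;\mathbf Z,B)&\le I(W,\mathsf V;\mathbf Z,M,\mathsf U)\\&\le I(W;\mathbf Z,M)+I(\mathsf U;\mathbf X|M,\mathbf Z)+I(\mathsf V;M,\mathbf X|W).\end{aligned}$$
Also,
$$I(\mathsf V;\mathbf Z|B)=\mathbb E D(P_{\mathbf Z|\mathsf V,B}\|\mathsf U)-\mathbb E D(P_{\mathbf Z|B}\|\mathsf U).$$

Combine these three relations with (1) for $\mathsf U$, Fano's inequality and the leakage bound. The result is

$$(1-\epsilon)nR\le H(\mathbf Y)+\mathbb E\log\mathsf V(\mathbf Y)-I(\mathsf V;B)-\mathbb E D(P_{\mathbf Z|\mathsf V,B}\|\mathsf U)+3\epsilon n+1. \tag{12}$$

The message no longer appears on the right. Apply (F3) to $(B,\mathsf V)$, and draw $\mathbf X$ from $P_{\mathbf X|\mathsf V,B}$, conditionally independently of $\Omega$. Put $\pi_\omega=P_{\mathsf V|\Omega=\omega}$ and $F=(\Omega,\mathsf V)$. Since $I(\mathsf V;B)\le n^c$,
$$-I(\mathsf V;B)\le\mathbb E\log\pi_\Omega(\mathsf V)+O(\log n).$$

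Let $\mathcal E$ be an event of probability $\alpha>0$ determined by $(\Omega,B)$. Define
$$\theta(\mathcal E)=H(\mathbf Y)+\mathbb E\big[\log\pi_\Omega(\mathsf V)+\log\mathsf V(\mathbf Y)-D(P_{\mathbf Z|F,B}\|\mathsf U)\big],$$
with every term computed under the law conditioned on $\mathcal E$. Under that law,

$$\theta(\mathcal E)\le I(F;\mathbf Y)-I(F;\mathbf Z|B)+\mathbb E\log\pi_\Omega(\mathsf V), \tag{13}$$

$$\mathbb E\log\pi_\Omega(\mathsf V)\le-H(\mathsf V|\Omega)\le-I(F;B)+\log(1/\alpha). \tag{14}$$

The last step holds because $\Omega$ and $B$ were independent before conditioning, so that $I(\Omega;B)\le\log(1/\alpha)$ afterwards. The other steps use nonnegativity of divergence. Both bounds remain valid if the $\pi_\omega$ are arbitrary subprobability vectors.

Let $\mathcal E_0=\{\pi_\Omega(\mathsf V)\ge1/N_0\}$, and let $\mathcal E_1$ be its complement. Write $\alpha_j=\Pr(\mathcal E_j)$ and $\theta_j=\theta(\mathcal E_j)$, omitting any null event. Then (12) becomes

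$$(1-\epsilon)nR\le\alpha_0\theta_0+\alpha_1\theta_1+3\epsilon n+o(n). \tag{15}$$

**Step 2: The event $\mathcal E_1$.** Condition on $\mathcal E_1$. We use (13) in two ways. First, $\mathbb E\log\pi_\Omega(\mathsf V)\le-\log N_0$ and $I(F;\mathbf Y)\le I(B;\mathbf Y)+I(F;\mathbf Y|B)$. Second, (14) holds and $I(F;\mathbf Y)-I(F;B)\le I(F;\mathbf Y|B)$. Hence
$$\theta_1\le I(F;\mathbf Y|B)-I(F;\mathbf Z|B)-[\log N_0-I(B;\mathbf Y)]^++\log(1/\alpha_1).$$

Let $i$ be an independent uniform time index. Put $U=(i,B,Y^{i-1},Z_{i+1}^n)$ and $V=F$, and let $(S,X,Y,Z)$ be the letters at time $i$. Then $(U,V)\to(X,S)\to(Y,Z)$, and $U$ determines $S$. The Csiszár sum identity and the chain rule give
$$I(F;\mathbf Y|B)-I(F;\mathbf Z|B)=n[I(V;Y|U,S)-I(V;Z|U,S)],$$
$$I(B;\mathbf Y)\le nI(U,S;Y).$$

With probability tending to one, the average $\ell_1$ distance between the type of $\mathbf s(m)$ and $P_S$ is at most $n^{-1/4}$. Assume this.

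If $\alpha_1\ge n^{-1/8}$, the law of $S$ is within $n^{-1/8}$ of $P_S$. Since $\log N_0=nR_S-o(n)$, upper semicontinuity gives $\theta_1\le nC_{\rm dec}(R_S)+o(n)$. If $\alpha_1<n^{-1/8}$, use $\theta_1\le n\log|\mathcal Y|$. In both cases,

$$\alpha_1\theta_1\le\alpha_1nC^*+o(n). \tag{16}$$

**Step 3: Tests that do not depend on the codebook.** Let $\Pi$ be the set of subprobability vectors on $\mathcal Q^Y$ whose entries are multiples of $1/N_0$. Then $\log|\Pi|\le N_0(n^c+1)$. Let $\mathcal R$ be the compact convex set of laws $Q$ on $\mathcal Y^n$ with $Q\ge|\mathcal Y|^{-n}/2$.

For $Q\in\mathcal R$, $\pi\in\Pi$, $u\in\mathcal Q^Z$ and $\mathbf s\in\mathcal S^n$, define

$$g_{Q,\pi}(u,\mathbf s)=\Big[\max_{v,\rho}\Big\{\log\pi(v)+\mathbb E\log\frac{v(\mathbf Y)}{Q(\mathbf Y)}-D(P_{\mathbf Z}\|u)-nC_{\rm iid}\Big\}\Big]^+. \tag{17}$$

Here $v\in\mathcal Q^Y$, and the outputs result from the state $\mathbf s$ and an input with law $\rho$. We have $0\le g_{Q,\pi}\le b$, where $b=n\log(2|\mathcal Y|)$.

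We claim that for every kernel $p(u|\mathbf s)$ there is a $Q_p\in\mathcal R$ such that, with $\mathbf S\sim P_S^n$ and $\mathsf U\sim p(\cdot|\mathbf S)$,

$$\max_{\pi\in\Pi}\mathbb E\,g_{Q_p,\pi}(\mathsf U,\mathbf S)\le o(n), \tag{18}$$

uniformly in $p$.

To prove this, consider a game in which the minimizer chooses $Q$. The maximizer chooses $\pi$ and a set of pairs $(u,\mathbf s)$ on which to play. For each such pair it also chooses $(v,\rho)$ with $\pi(v)>0$. The payoff is the expectation of the expression in braces in (17), counted as zero outside the chosen set. For fixed $Q$, the best payoff is $\max_\pi\mathbb E g_{Q,\pi}$.

The payoff is convex and continuous in $Q$. By the minimax theorem, it suffices to answer each finitely supported mixed strategy $\Omega$ of the maximizer.

Such a strategy is independent of $B=(\mathbf S,\mathsf U)$, so (13) and (14) apply to it. Let $\mathcal E$ be the event of playing, and let $\alpha$ be its probability. If $\alpha<1/n$, every $Q$ gives payoff at most $b/n$. Otherwise let $Q$ be the average of $P_{\mathbf Y|\mathcal E}$ and the uniform law. The payoff is then at most
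$$\alpha\big[\theta(\mathcal E)+\log2-nC_{\rm iid}\big].$$
Under the law conditioned on $\mathcal E$, (13) and (14) give
$$\theta(\mathcal E)\le I(F;\mathbf Y)-I(F;\mathbf Z,\mathbf S)+\log n .$$
Since $D(P_{\mathbf S|\mathcal E}\|P_S^n)\le\log n$, Lemma 1(b) proves (18). Fix one choice of $Q_p$ for each $p$.

Now take any sequence $(\pi^1,\dots,\pi^T)\in\Pi^T$. For each $\mathbf s$, run the rule (F4) with action set $\mathcal Q^Z$. In round $t$, these rules together form a kernel $p_t(u|\mathbf s)$, and we supply the gains $g_t=g_{Q_{p_t},\pi^t}$. Define
$$G(\mathbf s)=\max_u\frac1T\sum_{t=1}^Tg_t(u,\mathbf s).$$
By (F4) and (18),
$$\mathbb E_{P_S^n}G\le o(n)+b/\sqrt{2n}=o(n).$$

The function $G$ takes values in $[0,b]$ and is determined by $(\pi^1,\dots,\pi^T)$ alone. There are at most $|\Pi|^T=e^{O(N/n)}$ such functions. By Hoeffding's inequality, the codebook average of each exceeds its mean by $bn^{-1/4}$ with probability at most $e^{-2N/\sqrt n}$. Hence, with probability tending to one,

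$$\frac1N\sum_mG(\mathbf s(m))\le o(n)\quad\text{for every sequence in }\Pi^T. \tag{19}$$

**Step 4: The event $\mathcal E_0$.** Return to the code. Round each $\pi_\omega$ down to a vector $\bar\pi_\omega\in\Pi$. On $\mathcal E_0$ we have $\bar\pi_\Omega(\mathsf V)\ge\pi_\Omega(\mathsf V)/2$.

In (17), use $v=\mathsf V$ and $\rho=P_{\mathbf X|\mathsf V,B}$ on $\mathcal E_0$, and use $g\ge0$ on $\mathcal E_1$. For every $Q\in\mathcal R$ this gives
$$\mathbb E\,g_{Q,\bar\pi_\Omega}(\mathsf U,\mathbf s(M))\ge\alpha_0(\theta_0-\log2-nC_{\rm iid}).$$
Since $\Omega$ is independent of $(M,\mathsf U)$, some fixed $\pi\in\Pi$ satisfies the same inequality in place of $\bar\pi_\Omega$.

Choose $\pi^1,\pi^2,\dots,\pi^T$ successively in this way, with $\pi^t$ answering $Q_{p_t}$. This is possible because $p_t$ depends only on $\pi^1,\dots,\pi^{t-1}$. The resulting $G$ satisfies
$$\frac1N\sum_mG(\mathbf s(m))\ge\frac1T\sum_t\mathbb E\,g_t(\mathsf U,\mathbf s(M))\ge\alpha_0(\theta_0-\log2-nC_{\rm iid}).$$
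By (19), $\alpha_0\theta_0\le\alpha_0nC_{\rm iid}+o(n)$.

Together with (15) and (16), this gives
$$(1-\epsilon)R\le C^*+3\epsilon+o(1).$$
The two conditions imposed on the codebook do not depend on the code, and they hold with probability tending to one. For $R>C^*$ and small $\epsilon$, they exclude every $(n,R,\epsilon)$ code. ∎

## Appendix C: The Converse Proof of Theorem 3

The first lemma is an iterated form of the deletion method of Rödl and Ruciński; see [31].

**Lemma 3.** *Let $\mathcal F$ be a family of nonnegative functions on $\mathcal S^n$, fixed before the codebooks are drawn, with $\log|\mathcal F|\le n^c$ for a fixed integer $c\ge1$. With probability tending to one, every $f\in\mathcal F$ admits a partition of the tuples $m$ into $n^{O(1)}$ cells with the following property. Each cell has a closed set $\mathcal D$ such that $m_{\mathcal D}$ is constant on the cell and*

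$$\sum_{m\in\text{cell}}f(\mathbf s(m))\le2N_{\mathcal D^c}\,\mathbb E_{P_S^n}\big[f(\mathbf S)\,\big|\,\mathbf S_{\mathcal D}=\mathbf s_{\mathcal D}(m_{\mathcal D})\big]. \tag{20}$$

*Proof.* Put $r=n^{c+1}$. Fix $f$, a closed set $\mathcal D$ that omits some layer, and $m_{\mathcal D}$. Condition on $\mathbf s_{\mathcal D}(m_{\mathcal D})$, and denote the right side of (20) by $2\mu$.

Call two extensions $m,m'$ of $m_{\mathcal D}$ *disjoint* if $m_{\mathcal I_k}\ne m'_{\mathcal I_k}$ for all $k\notin\mathcal D$. Pairwise disjoint extensions have conditionally i.i.d. states. Let $\Sigma$ be the sum of $\prod_{j=1}^rf(\mathbf s(m^j))$ over ordered $r$-tuples of pairwise disjoint extensions. Then $\mathbb E\Sigma\le\mu^r$, so $\Sigma\le(2\mu)^r$ except with probability $2^{-r}$. By a union bound, with probability tending to one this holds for all $(f,\mathcal D,m_{\mathcal D})$.

Give each extension $m$ the weight $f(\mathbf s(m))$. There is a list of fewer than $r$ extensions such that those disjoint from the whole list have total weight at most $2\mu$. Otherwise, summing successively over $m^r,\dots,m^1$ would give $\Sigma>(2\mu)^r$.

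Build the partition recursively, starting from $\mathcal D=\emptyset$. At each node, the tuples disjoint from its list form a cell. Every other tuple agrees with a listed tuple on some $\mathcal I_k$ with $k\notin\mathcal D$. Send it to one such child node, whose closed set is $\mathcal D\cup\mathcal I_k$.

Each node has at most $Kr$ children, and the depth is at most $K$. When $\mathcal D$ contains all layers, the node holds at most one tuple and (20) is immediate. ∎

For a law $q$ on $\mathcal Y^n$ and a joint type $\mathsf T$ on $\mathcal X\times\mathcal S$, define
$$f_{q,\mathsf T}(\mathbf s)=\max_{\mathbf x:\ (\mathbf x,\mathbf s)\text{ has type }\mathsf T}\exp\mathbb E[\log q(\mathbf Y)|\mathbf x,\mathbf s],$$
where an empty maximum is zero. With $(X,S)\sim\mathsf T$, put
$$\varphi(\mathsf T,\mathcal D)=\min_{P_{U|XS}}\{I(U;S|S_{\mathcal D})+H(Y|U,S_{\mathcal D})\}.$$
By the support lemma, $|\mathcal U|\le|\mathcal X||\mathcal S|$ suffices.

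**Lemma 4.** *For $f=f_{q,\mathsf T}$, the conditional expectation in (20) is at most $e^{-n\varphi(\mathsf T,\mathcal D)}$.*

*Proof.* Assume the expectation is positive. By the Gibbs formula, its logarithm equals
$$H(\mathbf S)+\mathbb E\log P_S^n(\mathbf S|\mathbf s_{\mathcal D})+\mathbb E\log q(\mathbf Y)$$
for some random pair $(\mathbf X,\mathbf S)$ of type $\mathsf T$ with $\mathbf S_{\mathcal D}=\mathbf s_{\mathcal D}$. The second term is at most $-nH(S|S_{\mathcal D})$, and the third is at most $-H(\mathbf Y)$.

As in [3], take a uniform time index $i$ and put $U=(i,Y^{i-1},S_{i+1}^n)$. The Csiszár sum identity gives
$$H(\mathbf S)-H(\mathbf Y)=n[H(S|U)-H(Y|U)].$$
The lemma follows because $U\to(X,S)\to Y$ and $U$ determines $S_{\mathcal D}$. ∎

We now prove the converse. Fix $\epsilon>0$, and apply Lemma 3 to all $f_{q,\mathsf T}$ with $q\in\mathcal Q_n$. Assume also that all but a fraction $1/(2n)$ of the tuples $m$ have state type within $n^{-1/3}$ of $P_S$. Both conditions hold with probability tending to one.

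Suppose a code of rate $R$ decodes correctly with probability at least $2/n$. We may take it to be deterministic. At least a fraction $1/n$ of the pairs $(w,m)$ succeed with probability at least $1/n$. Hence a fraction $n^{-O(1)}$ of all pairs have this property and share one joint type $\mathsf T$ of $(\mathbf x,\mathbf s)$, whose state marginal is within $n^{-1/3}$ of $P_S$. Let $(W,M)$ be uniform on these pairs.

For each pair, conditioning the output on correct decoding costs at most $\log n$ in divergence. By (F1), $\mathbf Y$ is at expected distance $o(n)$ from a sequence that is always decoded to $W$. Thus (F2) gives $H(W|\mathbf Y)=o(n)$.

Given $W=w$, apply Theorem 1 with $A=M$ to obtain $\mathsf V$. Let $F$ consist of $W$, $\mathsf V$, and the cell containing $M$ in the partition for $f_{\mathsf V,\mathsf T}$. Let $\mathcal D$ be the closed set of that cell. Then $F$ determines $(\mathcal D,M_{\mathcal D})$, and $H(F|W,\mathsf V)=O(\log n)$. Therefore
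$$I(F;W,M|\mathbf Y)\le I(\mathsf V;M|W,\mathbf Y)+o(n),$$
$$\mathbb E D(P_{\mathbf Y|F}\|\mathsf V)\le\mathbb E D(P_{\mathbf Y|W,\mathsf V}\|\mathsf V)+o(n).$$

Use (1) and average over the at most $2^K$ values of $\mathcal D$. For large $n$, some value of $\mathcal D$ is such that, conditioned on it,

$$D(P_{WM}\|{\rm unif})+I(F;W,M|\mathbf Y)+\mathbb E D(P_{\mathbf Y|F}\|\mathsf V)\le2\epsilon n. \tag{21}$$

Here "unif" is the uniform law on all pairs $(w,m)$. Work under this conditional law. The conditioning does not involve the channel noise.

Let $\mathcal B\subseteq\mathcal D$ be closed. Since $F$ determines $(W,M_{\mathcal B})$, using the three terms of (21) in turn gives

$$\begin{aligned}
n(R+R_{\mathcal B^c})&\le H(W,M|M_{\mathcal B})+2\epsilon n\\
&=I(F;W,M|M_{\mathcal B})+H(M|F)+2\epsilon n\\
&\le H(\mathbf Y|M_{\mathcal B})-H(\mathbf Y|F)+H(M|F)+4\epsilon n\\
&\le nH(Y|S_{\mathcal B})+\mathbb E\log\mathsf V(\mathbf Y)+H(M|F)+6\epsilon n,
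\end{aligned}$$

where $(X,S)\sim\mathsf T$ in the last line.

We have $\mathbb E\log\mathsf V(\mathbf Y)\le\mathbb E\log f_{\mathsf V,\mathsf T}(\mathbf s(M))$. Given $F$, the tuple $M$ lies in one cell. The Gibbs formula, (20) and Lemma 4 therefore give
$$\mathbb E\log\mathsf V(\mathbf Y)+H(M|F)\le\log(2N_{\mathcal D^c})-n\varphi(\mathsf T,\mathcal D).$$

Let $U$ attain $\varphi(\mathsf T,\mathcal D)$. It does not depend on $\mathcal B$. For every closed $\mathcal B\subseteq\mathcal D$ we obtain
$$R\le I(U,S_{\mathcal D};Y|S_{\mathcal B})-I(U;S|S_{\mathcal D})-R_{\mathcal D\setminus\mathcal B}+6\epsilon+o(1).$$

The type $\mathsf T$ meets the cost constraint, and its state marginal tends to $P_S$. By compactness, $R$ is at most the right side of (4) plus $6\epsilon+o(1)$. If $R$ exceeds that right side, this is impossible for small $\epsilon$ and large $n$. ∎
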